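# Learning Vector Gaussian Tree Models: Exact Error Exponents and the Reversal of Extremal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar Gaussian tree models with a fixed set of edge correlations, Tan, Anandkumar and Willsky used an approximate error exponent to identify the star as the hardest structure to learn and the chain as the easiest. This paper determines what remains of that ordering when each node carries a vector. The exact Chow–Liu exponent is shown to be a minimum of convex programs indexed by pairs of adjacent edges. It lies within a factor of four of a closed-form quantity that bounds the exponent of every consistent learner. With three coordinates per node, *every* tree is the unique easiest structure for some set of edge correlation matrices, and for one such set the star is the easiest and the chain the hardest. If the matrices are symmetric, the star remains the hardest, and a tree can be the unique easiest if and only if none of its leaves is adjacent to a node of degree three or more. The chain on $d$ nodes then loses at most a factor $4(d-2)$. Without symmetry, it can lose an unbounded factor on seven nodes.

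## I. Introduction

The Chow–Liu algorithm [2] learns a tree-structured distribution with an error probability that decays exponentially in the number of samples. Tan, Anandkumar and Willsky [1] studied how the rate of decay, the *error exponent*, depends on the shape of the tree. They fixed a set of correlation coefficients and placed them on the edges of different trees. The star minimizes their approximate exponent, and the chain maximizes it if all magnitudes are below 0.63. They explained this by correlation decay, which favors trees of large diameter.

A node often represents several measurements, such as the attributes of an object or the frequency bands of a signal. Each edge then carries a correlation matrix. These matrices still multiply along paths, so correlation decay suggests the same ordering.

We ask three questions about such models. (i) Does the most likely error still involve only two adjacent edges? (ii) Which trees can be the easiest, and is the star still the hardest? (iii) How far can the chain fall behind the easiest tree?

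### A. Summary of Main Results

The answer to (i) is yes, for the exact exponent, provided that all nodes have the same dimension (Theorem 2). The non-convex problem that defines the rate of such an error has a convex form (Theorem 1). Its value lies between $1/4$ and $1$ times a conditional mutual information, in every dimension (Theorem 3).

Our main results answer (ii). With $3\times3$ matrices, any prescribed tree can be the unique easiest, and the exponent can increase strictly with the number of leaves (Theorem 7). For symmetric matrices, we determine all pairs of trees that are always ordered in the same way, and all trees that can be the unique easiest (Theorem 8). Theorem 9 addresses (iii).

### B. Related Work

The reduction of the exponent to crossover events is from [1], [3], and the use of line graphs is from [1]. Tandon, Tan and Zhu [4] showed that the star and the chain are also extremal for the exact error asymptotics of homogeneous Ising trees. Li *et al.* [5] studied the Chernoff information between scalar Gaussian trees that differ in one edge. Sample complexity bounds are known for scalar Gaussian trees [6] and for latent trees with vector nodes [7]. We know of no earlier determination of extremal structures for vector nodes.

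Mutual information gaps govern the finite-sample bounds of [8], and Jog and Loh [9] relate conditional mutual information to the divergence between graphical models. The objective in Theorem 1 has the form of the random coding exponent [10], and the proof of Theorem 3 uses a Hölder argument in the style of Gallager [11]. Finding the best chain is a maximum scatter path problem, for which a loss of a factor two under the triangle inequality is familiar [12]. Theorem 9 relies on a theorem of Deogun, Kratsch and Steiner [13].

### C. Paper Outline

Section II sets up the problem. Section III derives the exponent, and Section IV approximates it. Section V treats extremal structures, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Vector Gaussian Tree Models

Let $T$ be a tree with $d\ge4$ nodes, each identified with a random vector in $\mathbb R^m$. The joint law $p$ is a nondegenerate zero-mean Gaussian that is Markov on $T$. Invertible linear maps at individual nodes preserve mutual informations and divergences. We may therefore give every node covariance $I$, although the learner does not know this. The model is then specified by one *correlation matrix* $A=\mathbb E[vu^T]$ for each edge $(v,u)$. Any matrices of spectral norm less than one are allowed.

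An edge has two *ends*, to which we assign the matrices
$$(I-AA^T)^{-1}-I\ \text{ at } v,\qquad (I-A^TA)^{-1}-I\ \text{ at } u .$$
By the singular value decomposition, any two positive semidefinite matrices with the same spectrum are the ends of some edge. The two matrices coincide if $A$ is symmetric.

Suppose that edges $(v,u)$ and $(v,y)$ have ends $M$ and $N$ at $v$. We say that these ends *meet*. Up to invertible linear maps of $u$ and $y$,
$$u=M^{1/2}v+z,\qquad y=N^{1/2}v+z', \tag{1}$$
where $v,z,z'$ are independent standard Gaussian vectors.

### B. ML Estimation

Given $n$ i.i.d. samples, the maximum-likelihood tree $\widehat T$ is the maximum-weight spanning tree for the Gaussian mutual informations of the empirical covariance [2]. Its error exponent is
$$K_p:=\lim_{n\to\infty}-\tfrac1n\log\mathbb P(\widehat T\ne T).$$
Throughout, $q$ denotes a nondegenerate zero-mean Gaussian, and $I_q$ and $h_q$ denote mutual information and entropy under $q$.

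### C. Problem Statement

Fix a *family* of $d-1$ correlation matrices. A *placement* on $T$ assigns them bijectively to the edges and orients each edge. Let $K^*(T)$ be the largest value of $K_p$ over all placements. We wish to rank trees, up to isomorphism, by $K^*$. For $m=1$, the extremal result of [1] says that
$$K^*(\text{star})\le K^*(T)\le K^*(\text{chain}) \tag{2}$$
holds for the approximate exponent, with the second inequality restricted to magnitudes below 0.63.

## III. Deriving the Error Exponent

### A. Crossover Rates for Adjacent Edges

Let $p$ be the law (1), and put $\Delta(q):=I_q(u;v)-I_q(u;y)$. The rate at which the non-edge $(u,y)$ overtakes the edge $(u,v)$ is
$$J(M,N):=\min\{D(q\|p):\Delta(q)\le0\}. \tag{3}$$
This constraint is not convex. However,
$$F(q):=D(q\|p)+\Delta(q)=-\mathbb E_q\log p-h_q(y)-h_q(v|u,y)-h_q(u|v) \tag{4}$$
is convex in the covariance of $q$, as is $D(q\|p)$. Indeed, the log-determinant of a Schur complement is concave.

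**Theorem 1 (Convex Form of the Crossover Rate).** For all positive semidefinite $M,N\in\mathbb R^{m\times m}$,
$$J(M,N)=\min_q\,\{D(q\|p)+\Delta(q)^+\}=\min_q\,\max\{D(q\|p),F(q)\}. \tag{5}$$

*Proof (Idea):* A minimizer with $\Delta>0$ would be a stationary point of $F$. Stationarity forces the Markov chain $u-y-v$, which gives $\Delta\le0$. See Appendix A. ∎

### B. Error Exponent for Structure Learning

Define the weight of two ends as $W(M,N):=\min\{J(M,N),J(N,M)\}$.

**Theorem 2 (Locality of the Dominant Error).** The limit $K_p$ exists and equals the minimum of $W$ over all pairs of ends that meet.

*Proof (Idea):* A distant pair can acquire extra mutual information only by paying at least the same amount in divergence. The penalty in (5) already allows for this trade. See Appendix B. ∎

The theorem fails if the nodes have different dimensions (Appendix I). It also explains why we rank trees by their best placements. Any two ends of different edges can be made to meet in any tree, so the worst placement has the same exponent for every shape.

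## IV. Closed-Form Approximations

For the law (1), define
$$g(M,N):=I(u;v|y)=\frac12\log\frac{\det(I+M+N)}{\det(I+N)}. \tag{6}$$
Let $G(M,N):=\min\{g(M,N),g(N,M)\}$, and let $G_p$ be the minimum of $G$ over ends that meet.

**Theorem 3 (Bounds on the Weights).** For any two ends,
$$\max\Big\{\tfrac14G,\ G-1-\tfrac m2\log(1+G)\Big\}\le W\le G. \tag{7}$$

Call a learner *consistent* if its error probability tends to zero for every tree model with nonsingular correlation matrices.

**Corollary 4 (Bound for All Learners).** The error exponent of a consistent learner at $p$ is at most $G_p$, and hence at most $4K_p$.

*Proof:* See Appendix C for both statements. ∎

Thus $W/G\to1$ as $G\to\infty$ with $m$ fixed. In this regime, we can compare exact exponents by computing determinants.

## V. Extremal Structures for Learning

### A. Prescribing the Weights

Number the edges $1,\dots,d-1$, and call the ends of edge $j$ its *top* $j^+$ and its *bottom* $j^-$. A *score* $\sigma$ assigns an integer to every pair of ends of different edges. Let $\sigma^*(T)$ be the maximum, over placements on $T$, of the least score of two ends that meet.

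A family *realizes* $\sigma$ if a strictly larger score always implies a strictly larger weight $W$. In that case, Theorem 2 gives
$$\sigma^*(T)>\sigma^*(T')\ \Longrightarrow\ K^*(T)>K^*(T'). \tag{8}$$

**Lemma 5 (Realization at Any Correlation Strength).** Fix $\rho\in(0,1)$. Every score is realized, for some $m$, by matrices whose singular values lie in $\{0,\rho\}$. If the score depends only on the two edges, the matrices can be diagonal with entries in $\{0,\rho\}$. If its values are 0 and 1, then $m=O(d^2)$ suffices.

**Lemma 6 (Realization in Three Dimensions).** Choose an integer $a(\xi)\in[-d,d]$ for each end $\xi$ and an integer $b_j\in[0,d]$ for each edge $j$. For every $m\ge3$, some family realizes a score with the following property. Whenever $\xi$ is an end of edge $i$ and $i<j$,
$$\sigma(\xi,j^+)=a(\xi)-b_j,\qquad \sigma(\xi,j^-)\le-2d. \tag{9}$$
Moreover, the weight $W$ of any pair exceeds the value $G$ of every pair with a smaller score.

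*Proof:* See Appendices D and E. ∎

### B. Main Results: General Correlation Matrices

**Theorem 7 (Arbitrary Easiest Trees and Reversal).** Let $m\ge3$ and $d\ge4$.

(a) For every tree $T$, there is a family such that $K^*(T)>K^*(T')$ for all $T'\not\cong T$.

(b) There is a family such that $K^*(T)>K^*(T')$ whenever $T$ has more leaves than $T'$. For this family, the star is the unique easiest tree and the chain is the unique hardest.

In both parts, $K^*(T)$ also exceeds the exponent of every consistent learner under every placement on $T'$.

*Proof (Idea):* We choose $a$ and $b$ so that the high-scoring pairs of ends can be assembled only in the desired way. See Appendix F. ∎

Both inequalities in (2) therefore fail, and no change of algorithm restores them. The star can win because only one end of each of its edges meets anything, whereas a chain exposes nearly all ends to competition.

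The $3\times3$ families have singular values close to one, but strong correlation is not the cause of the reversal. By Lemma 5, statements (a) and (b) also hold, for larger $m$, with all singular values at most any prescribed $\rho>0$.

### C. Main Results: Symmetric Correlation Matrices

Symmetric families include diagonal ones, which describe $m$ independent channels sharing one tree. Orientation is now irrelevant. By Theorem 2, $K_p$ is the least weight of an edge of the *line graph* $\mathcal L(T)$. The vertices of this graph are the edges of $T$, joined when they share a node.

**Theorem 8 (Extremal Structures under Symmetry).** Consider symmetric families of all dimensions $m$.

(a) $K^*(T)\le K^*(T')$ holds for every such family if and only if $\mathcal L(T')$ is isomorphic to a spanning subgraph of $\mathcal L(T)$. In particular, the star is always a hardest tree.

(b) $T$ is the unique easiest tree for some such family if and only if no leaf of $T$ is adjacent to a node of degree at least three.

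(c) Finding a tree and a placement that maximize $K_p$ is NP-hard.

All three statements remain true for diagonal families with entries in $\{0,\rho\}$, for any fixed $\rho\in(0,1)$.

*Proof:* See Appendix G. ∎

Apart from chains, the smallest tree in (b) is the seven-node *spider*, which has three legs of length two. Adding more such legs gives arbitrarily large trees of diameter four that can be the unique easiest. Hence diameter does not determine the ranking, even for weakly correlated independent channels.

### D. Loss Incurred by the Chain

**Theorem 9 (Chain versus Easiest Tree).**

(a) For $m=2$ and $d=7$, there are families along which $K^*(\text{spider})\to\infty$, while $G_p$ stays bounded over all placements on the chain.

(b) For every symmetric family and every tree $T$,
$$K^*(T)\le4(d-2)\,K^*(\text{chain}).$$

(c) If, in addition, all edges have the same mutual information, then $K^*(T)\le8K^*(\text{chain})$. The constant cannot be reduced below 2, even for diagonal $3\times3$ matrices.

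*Proof (Idea):* The function $g$ satisfies a triangle inequality. Under symmetry, this lets us place the easily confused pairs of edges inside a partial order, and [13] supplies a chain that avoids them. See Appendix H. ∎

## VI. Conclusion

The three conclusions of [1] extend to vector nodes to different degrees. The dominant error is local whenever the nodes have equal dimension. The star is the hardest tree for symmetric correlation matrices, but it can be the easiest for general ones. The chain can lose its optimality even for diagonal matrices.

Two questions remain open. We do not know whether Theorem 7 holds for $m=2$, or whether the factor in Theorem 9(b) can be replaced by an absolute constant.

## Appendix A: Proof of Theorem 1

Let $\bar J$ denote the right side of (5). Clearly $\bar J\le J$. The sublevel sets of $D(\cdot\|p)$ are compact subsets of the positive definite cone, so $\bar J$ is attained at some $q$ with covariance $\Sigma$.

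Assume first that $N$ is nonsingular, and suppose that $\Delta(q)>0$. The objective equals $F$ near $q$, so $q$ is stationary for $F$. Write
$$\mathbb E_q[v|u,y]=C_uu+C_yy,\qquad \Gamma=[-C_u,\ I,\ -C_y],\qquad \Lambda=(\Gamma\Sigma\Gamma^T)^{-1}.$$
The regression coefficients minimize the residual covariance, so the differential of $h_q(v|u,y)$ is $\frac12\mathrm{Tr}(\Gamma^T\Lambda\Gamma\,d\Sigma)$. The differential of $-\mathbb E_q\log p$ is $\frac12\mathrm{Tr}(P\,d\Sigma)$, where $P$ is the precision matrix of $p$.

The other two terms of (4) do not involve the blocks $\Sigma_{uy}$ and $\Sigma_{vy}$. Since $P_{uy}=0$ and $P_{vy}=-N^{1/2}$, stationarity in these blocks gives
$$C_u^T\Lambda C_y=0,\qquad \Lambda C_y=N^{1/2}.$$
Hence $C_u=0$, so $u-y-v$ is a Markov chain under $q$. Data processing gives $\Delta(q)\le0$, a contradiction. Thus $q$ is feasible in (3), and $J=\bar J$.

For singular $N$, let $p_\epsilon$ be the law (1) with $N+\epsilon I$ in place of $N$, and let $q_\epsilon$ be a corresponding minimizer. Then
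$$\Delta(q_\epsilon)\le0,\qquad D(q_\epsilon\|p_\epsilon)\le D(q\|p_\epsilon)+\Delta(q)^+\to\bar J .$$
The covariances of the $q_\epsilon$ therefore stay in a compact subset of the cone as $\epsilon\to0$. Any limit point is feasible in (3) and has divergence at most $\bar J$. ∎

## Appendix B: Proof of Theorem 2

By Cramér's theorem [14], the empirical covariance satisfies a large-deviation principle. Its rate function is $D(\mathcal N(0,\Sigma)\|p)$ on the positive definite cone and is infinite elsewhere.

For any path $u-v-y$, the estimator fails if the empirical value of $\Delta$ is negative. Every $q$ with $\Delta(q)=0$ is a limit of laws with $\Delta<0$: scale the block $\Sigma_{uy}$ up slightly, or perturb it if it vanishes. Hence the upper limit of $-\frac1n\log\mathbb P(\widehat T\ne T)$ is at most $\min W$.

Conversely, an error requires a non-edge $(x,w)$ and an edge $(u,v)$ on its path such that the empirical law $q$ satisfies $I_q(x;w)\ge I_q(u;v)$. Name the nodes so that $x,u,v,w$ occur in this order and $w\ne v$. Let $y$ be the node after $v$. Possibly $x=u$ or $w=y$, in which case the corresponding term below is omitted.

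The chain rule for divergence and the Markov property of $p$ give
$$D(q\|p)\ge D(q_{uvy}\|p_{uvy})+I_q(u;w|y)+I_q(x;w|u).$$
The chain rule for mutual information gives
$$I_q(x;w)\le I_q(u;y)+I_q(u;w|y)+I_q(x;w|u).$$
The two conditional terms thus sum to at least $\Delta(q_{uvy})^+$. By Theorem 1, $D(q\|p)\ge\min W$. There are finitely many such events, each closed in the cone, so the lower limit is at least $\min W$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

*Lower bounds.* Let $\Delta(q)\le0$, fix $\lambda\in(0,1)$, and put $\kappa=1-\lambda$. The ratio $R=q(u|y)/p(u|v)$ satisfies
$$\mathbb E_q\log R\ge h_q(u|v)-h_q(u|y)=-\Delta(q)\ge0.$$
The variational formula for divergence therefore gives $D(q\|p)\ge-\log\mathbb E_pR^\lambda$.

Put $f_y(u)=\mathbb E_p[p(u|v)^\kappa\,|\,y]$, where the average is over $v$. By Hölder's inequality,
$$\mathbb E_p[R^\lambda|y]=\int q(u|y)^\lambda f_y(u)\,du\le\|f_y\|_{1/\kappa}.$$
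Given $y$, the vector $M^{1/2}v$ is Gaussian with some mean $\mu$ and covariance $S=M^{1/2}(I+N)^{-1}M^{1/2}$. Hence
$$f_y(u)=(2\pi)^{-m\kappa/2}\det(I+\kappa S)^{-1/2}\exp\!\big(-\tfrac\kappa2(u-\mu)^T(I+\kappa S)^{-1}(u-\mu)\big),$$
and $\|f_y\|_{1/\kappa}=\det(I+\kappa S)^{-\lambda/2}$. It follows that
$$J\ge\tfrac\lambda2\log\det(I+\kappa S),\qquad\text{while}\qquad g=\tfrac12\log\det(I+S).$$

For $s\ge0$ we have $1+\kappa s\ge(1+s)^\kappa$, so $\lambda=1/2$ gives $J\ge g/4$. We also have $1+\kappa s\ge\kappa(1+s)$, so $W\ge\lambda G+\frac m2\log\kappa$. For $G>0$, the choice $\lambda=G/(1+G)$ gives the second lower bound. The case $G=0$ is trivial.

*Upper bound.* Let $\bar v=\mathbb E_p[v|y]$. Define $q$ by keeping the law of $y$ and drawing, independently given $y$,
$$v\sim\mathcal N(\bar v,V),\qquad u\sim\mathcal N(M^{1/2}\bar v,I),\qquad V=(I+M+N)^{-1}.$$
Then $u-y-v$ is a Markov chain, so $\Delta(q)\le0$. Moreover,
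$$D(q\|p)=g+\tfrac12\big[\mathrm{Tr}((I+N)V)-m+\mathrm{Tr}(MV)\big]=g.$$

*Corollary 4.* Extend this $q$ to all nodes, using the conditional law under $p$ of the others given $(u,v,y)$. The divergence is still $g$. The extension is Markov on the tree $T'$ obtained by replacing $(u,v)$ with $(u,y)$.

Approximate it by a model $q'$ on $T'$ with nonsingular correlation matrices. The event $E$ that the learner outputs $T'$ has probability tending to one under $q'$. By data processing,
$$nD(q'\|p)\ge\mathbb P_{q'}(E)\log\frac1{\mathbb P_p(E)}-\log2.$$
The learner's exponent at $p$ is therefore at most $D(q'\|p)$. Let $q'\to q$ and minimize over paths $u-v-y$. ∎

## Appendix D: Proof of Lemma 5

Write $\rho=\tanh\zeta_0$, and let $p_\rho$ be the standard bivariate Gaussian with correlation $\rho$. Among bivariate $q$ with correlation $r=\tanh\zeta$, the divergence is minimized when both variances equal $(1-\rho^2)/(1-\rho r)$. This gives
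$$\min D(q\|p_\rho)=\log\frac{1-\rho r}{\sqrt{(1-\rho^2)(1-r^2)}}=\log\cosh(\zeta_0-\zeta). \tag{10}$$
The mutual information of $q$ is $\log\cosh\zeta$. Therefore
$$j_0:=\min_q\{D(q\|p_\rho)+I_q\}=2\log\cosh(\zeta_0/2).$$
Put $j_1:=\rho^2/(4(1+\rho))$. Then $j_0\ge\frac12\log\cosh\zeta_0=-\frac14\log(1-\rho^2)>j_1$.

Let $M$ and $N$ be diagonal, with entries $\rho^2/(1-\rho^2)$ on sets $S$ and $S'$ respectively, and zero elsewhere. Suppose that $|S|=|S'|=s$ and $|S\cap S'|=k$. We claim that
$$(s-k)j_0\le J(M,N)\le(s-k)j_0+kj_1. \tag{11}$$
Standardize all coordinates. The law $p$ is a product over the triples $(u_i,v_i,y_i)$.

For the lower bound, (4) and subadditivity of conditional entropy give $F(q)\ge\sum_iF(q_i)$, where $q_i$ is the law of the $i$th triple. Always $D(q_i\|p_i)\ge I_q(u_i;y_i|v_i)$, so $F(q_i)\ge I_q(u_i;v_i|y_i)\ge0$. For $i\in S\setminus S'$, the variable $y_i$ is independent of $(u_i,v_i)$ under $p$. Then
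$$D(q_i\|p_i)\ge D(q_{u_iv_i}\|p_\rho)+I_q(u_i;y_i),$$
so $F(q_i)\ge j_0$. Since $J\ge\inf F$, the lower bound follows.

For the upper bound, take a product law with $\Delta=0$ in every triple.

- If $i\notin S$, keep $p_i$.
- If $i\in S\setminus S'$, give $(u_i,v_i)$ the law attaining $j_0$. Generate a standard $y_i$ from $u_i$ alone, with the same correlation as $(u_i,v_i)$. The cost is $j_0$.
- If $i\in S\cap S'$, keep the law of $(v_i,y_i)$ and change the conditional mean of $u_i$ from $\rho v_i$ to $\rho(v_i+y_i)/2$. The cost is $\rho^2\,\mathbb E(v_i-y_i)^2/(8(1-\rho^2))=j_1$.

This proves (11), and the same bounds hold for $W$.

Now fix an integer $c>j_0/(j_0-j_1)$. For each scored pair $\xi,\eta$, reserve $c^{\max\sigma-\sigma(\xi,\eta)}$ coordinates that belong to the sets of these two ends only. Add private coordinates until all sets have the same size. All ends then have the same spectrum, so they define a family.

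If one pair has overlap $k$ and another has a smaller score, the latter has overlap $k'\ge ck$. Then $k'(j_0-j_1)>kj_0$, so its weight is smaller by (11). If the score depends only on the edges, apply the construction to edges instead of ends. A score with values 0 and 1 uses $O(cd^2)$ coordinates. ∎

## Appendix E: Proof of Lemma 6

Padding with zeros does not change (6), and (7) holds for every fixed $m$. It therefore suffices to construct $3\times3$ ends.

Put $B_j=3dj$, $H_j=8d^2j$ and $t=7d^2$. For an end $\xi$ of edge $j$, let $(s_\xi,c_\xi)=(b_j,B_j)$ if $\xi=j^+$, and $(s_\xi,c_\xi)=(B_j,b_j)$ if $\xi=j^-$. For large $\tau$, define
$$M_\xi=R(\theta_\xi)\begin{pmatrix}\tau^{H_j}&0\\0&\tau^{s_\xi}\end{pmatrix}R(\theta_\xi)^T\ \oplus\ \tau^{c_\xi},\qquad \theta_\xi=\tau^{(t+a(\xi)-H_j)/2},$$
where $R(\theta)$ is the plane rotation through $\theta$. The two ends of an edge have the same spectrum, so this defines a family.

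Let $\xi$ and $\eta$ be ends of edges $i<j$. For large $\tau$ we have $\det(I+M_\eta)>\det(I+M_\xi)$, so $G=g(M_\xi,M_\eta)$. Put
$$X_1=\tau^{H_i},\quad X_2=\tau^{s_\xi},\quad Y_1=1+\tau^{H_j},\quad Y_2=1+\tau^{s_\eta},\quad \theta=\theta_\xi-\theta_\eta .$$
As $\tau\to\infty$, we have $\theta\sim\theta_\xi\to0$. The $2\times2$ block contributes the following factor to the ratio in (6):
$$1+\frac{X_1X_2}{Y_1Y_2}+\Big(\frac{X_1}{Y_1}+\frac{X_2}{Y_2}\Big)\cos^2\theta+\Big(\frac{X_1}{Y_2}+\frac{X_2}{Y_1}\Big)\sin^2\theta .$$
The term $X_1\sin^2\theta/Y_2$ has order $\tau^{t+a(\xi)-s_\eta}\ge\tau^{3d^2}$. Every other term is at most $X_2\le\tau^{3d^2}$. The third coordinate contributes a factor of order $\tau^{(c_\xi-c_\eta)^+}$. Thus
$$G=\tfrac12\big(t+\sigma(\xi,\eta)\big)\log\tau+O(1),\qquad \sigma(\xi,\eta):=a(\xi)-s_\eta+(c_\xi-c_\eta)^+ .$$

Note that $c_\xi\le B_i$. If $\eta=j^+$, then $\sigma=a(\xi)-b_j$. If $\eta=j^-$, then $\sigma\le d-B_j+B_i\le-2d$. This is (9). Finally, (7) gives $0\le G-W=O(\log\log\tau)$, so both assertions about $W$ hold for large $\tau$. ∎

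## Appendix F: Proof of Theorem 7

By (8), it suffices to prove the corresponding inequalities for $\sigma^*$. The assertion about all learners then follows from Corollary 4 and the last statement of Lemma 6.

*Part (a).* Root $T$, and list the nodes that have children as $v_1,\dots,v_k$, with parents before children. The edges from $v_\ell$ to its children form *group* $\ell$. Number the edges group by group, and put their tops toward the root.

For an edge $j$ in group $\ell$, set $b_j=a(j^+)=\ell$. Set $a(j^-)=\ell'$ if its lower node is $v_{\ell'}$, and $a(j^-)=0$ if that node has no children. By (9), all ends that meet in this placement have score zero.

Now consider any placement, on any tree, in which all ends that meet have nonnegative score. By (9):

1. Two bottoms never meet.
2. Two tops meet only if they belong to the same group.
3. A bottom $i^-$ meets a top $j^+$ only if $i<j$ and $b_j\le a(i^-)$.

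By the first property, the $d-1$ bottoms occupy distinct nodes. Call the remaining node $w_1$. For $2\le\ell\le k$, let $w_\ell$ be the node carrying the bottom with $a=\ell$.

By the third property, every top lies at one of $w_1,\dots,w_k$. By the second, different groups use different nodes. There are $k$ groups, so group $\ell$ occupies a single node $w_{\pi(\ell)}$, where $\pi$ is a permutation.

The top $1^+$ meets no bottom, so $\pi(1)=1$. For $\ell\ge2$, the third property gives $\pi(\ell)\ge\ell$. Hence $\pi$ is the identity, and the tree is $T$. Every other tree has $\sigma^*<0$.

*Part (b).* Set $b_j=a(j^+)=0$ and $a(j^-)=-j$. All scores are nonpositive, and every pair containing $j^-$ has score at most $-j$.

Suppose that $T$ has $k$ *inner* edges, meaning edges not incident to a leaf. In any placement, one of them has index at least $k$, and its bottom meets another end. Thus $\sigma^*(T)\le-k$, which also holds for $k=0$.

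To attain this bound, root $T$ at a non-leaf and put all tops toward the root. Number the inner edges first, with parents before children. Two tops have score zero, and the bottom of inner edge $j$ meets only later tops, with score $-j$. Hence $\sigma^*(T)=-k$, which is the number of leaves minus $(d-1)$. ∎

## Appendix G: Proof of Theorem 8

We use two standard facts [15, Ch. 8]. A line graph has no induced claw $K_{1,3}$, and trees with isomorphic line graphs are isomorphic.

*Part (a).* Suppose that $\mathcal L(T')$ is a spanning subgraph of $\mathcal L(T)$. Transfer an optimal placement from $T$ to $T'$. The minimum in Theorem 2 is then over a subset of the original pairs, so $K^*(T')\ge K^*(T)$. This always applies when $T$ is the star, whose line graph is complete.

For the converse, use Lemma 5 to realize the score that is 1 on pairs adjacent in $\mathcal L(T)$ and 0 elsewhere. By (8), $K^*(T)>K^*(T')$ for every $T'$ whose line graph does not embed in $\mathcal L(T)$.

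*Part (b).* Suppose that a leaf $w$ is adjacent to a node $v$ of degree at least three. Replace another edge $(v,x)$ by $(w,x)$. The new tree has one leaf fewer, and its line graph is a spanning subgraph of $\mathcal L(T)$. By (a), $T$ is never the unique easiest.

Now suppose that there is no such leaf. In view of the family used in (a), it suffices to show that any spanning subgraph $L'=\mathcal L(T')$ of $\mathcal L(T)$ equals $\mathcal L(T)$.

Let $C_v$ be the set of edges of $T$ at $v$. A simple path of $\mathcal L(T)$ between two members of $C_v$ stays in $C_v$. Since $L'$ is connected, every $C_v$ induces a connected subgraph of $L'$.

If $L'\ne\mathcal L(T)$, some $C_v$ contains an induced path $f-e-f'$ of $L'$. Then $v$ has degree at least three, so the other node $w$ of $e$ is not a leaf. Hence $e$ has a neighbor $f''\in C_w$ in $L'$, and $f''$ is adjacent to neither $f$ nor $f'$. This is an induced claw, a contradiction.

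*Part (c).* Hamiltonian path is NP-complete for bipartite graphs [16, GT39]. Given such a graph $\Gamma$ on $d-1$ vertices, Lemma 5 realizes its adjacency indicator with a family of polynomial size.

If $\Gamma$ has a Hamiltonian path, every optimal placement has its line graph contained in $\Gamma$. That line graph has no triangle, so the tree is a chain and the placement is a Hamiltonian path. Inspecting one optimal placement therefore decides the problem. ∎

## Appendix H: Proof of Theorem 9

*Part (a).* For rank-one ends with nonzero eigenvalues $1\le X\le Y$ and directions at angle $\theta$, equation (6) gives
$$G=\tfrac12\log\frac{1+X+Y+XY\sin^2\theta}{1+Y}=\tfrac12\log(1+X\sin^2\theta)+O(1).$$
Take three *weak* edges, with both ends equal to $\tau e_1e_1^T$. For $i=1,2,3$, take an edge with ends $\tau^2e_2e_2^T$ and $\tau^2w_iw_i^T$, where the unit vector $w_i$ makes angle $i\tau^{-1/2}$ with $e_1$.

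On the spider, let the three $w_i$-ends meet at the center, and attach a weak edge to each $e_2$-end. Then $G_p=\frac12\log\tau+O(1)$, so $K_p\to\infty$.

On the chain, at least four weak ends lie at nodes of degree two, but there are only three $e_2$-ends. Some weak end therefore meets a weak end or a $w_i$-end. In both cases $G=O(1)$.

*Part (b).* Let $u,y,w$ be conditionally independent observations of $v$ as in (1), with matrices $M,N,Q$. Then
$$I(u;v|w)\le I(u;v|y,w)+I(y;v|w)\le I(u;v|y)+I(y;v|w),$$
that is,
$$g(M,Q)\le g(M,N)+g(N,Q). \tag{12}$$

We use the following theorem [13]. *If deleting any set $S$ of vertices from the incomparability graph of a finite partial order leaves at most $|S|+1$ components, then this graph has a Hamiltonian path.*

We may assume $t:=K^*(T)>0$. Fix an optimal placement, and let $M_i$ be the common matrix of the two ends of edge $i$. Draw an arc $i\to j$ if $g(M_i,M_j)<t/(d-2)$. Reachability is a preorder, and ordering each of its equivalence classes linearly gives a partial order. Let $\Gamma$ be the incomparability graph.

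A simple directed path has at most $d-2$ arcs. By (12), comparable pairs therefore have $G<t$. Pairs adjacent in $\mathcal L(T)$ have $G\ge W\ge t$, so $\Gamma$ contains $\mathcal L(T)$ as a spanning subgraph.

Deleting $|S|$ edges from a tree leaves $|S|+1$ components. Hence $\mathcal L(T)-S$, and with it $\Gamma-S$, has at most $|S|+1$ components. So $\Gamma$ has a Hamiltonian path. Consecutive vertices of this path are joined by no arc, and (7) gives $W\ge t/(4(d-2))$ for each such pair. Place the matrices on the chain in this order.

*Part (c).* The mutual information of an edge is $\frac12\log\det(I+M)$. If it is the same for all edges, then $g=G$, so $G$ is symmetric and satisfies (12).

A connected claw-free graph of even order has a perfect matching [17]. Removing a non-cut vertex if necessary, we obtain a matching of $\mathcal L(T)$ that misses at most one vertex. Start the chain with that vertex, or with a matched pair if there is none.

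Let $k$ be the last edge placed, and let $\{i,j\}$ be an unused matched pair. Since $G(M_i,M_j)\ge t$, one member, say $i$, has $G(M_k,M_i)\ge t/2$. Append $i$ and then $j$. The completed chain has $G_p\ge t/2$, so $K_p\ge t/8$.

For the last assertion, take the six symmetric edges with end matrices
$$X_i=(\tau^2-1)e_ie_i^T,\qquad Y_i=(\tau-1)(I-e_ie_i^T),\qquad i=1,2,3 .$$
Each has mutual information $\log\tau$. The pairs $(X_i,X_j)$ and $(X_i,Y_i)$ have $G=\log\tau$, and they form the line graph of the spider. All other pairs have $G=\frac12\log\tau+O(1)$. In a chain, some $Y_i$ has two neighbors, so one of these other pairs occurs. By (7), $K^*(\text{spider})/K^*(\text{chain})\to2$. ∎

## Appendix I: Failure of Locality for Unequal Dimensions

Consider a chain $u-v-y-w$ with dimensions $1,3,2,3$, where $v$ is standard.

- The pair $(u,v_3)$ has the law $p_\rho$ of Appendix D and is independent of $(v_1,v_2)$.
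- The vector $y$ is $(v_1,v_2)$ plus independent noise with variances $(\tau^{-1},\tau^{-2})$.
- The vector $(w_1,w_2)$ is $y$ plus independent noise with variances $(\tau^{-2},\tau^{-1})$, and $w_3$ is independent standard noise.

The lower bound $J\ge g/4$ in Appendix C does not use equal dimensions. As $\tau\to\infty$, it shows that all crossover rates of adjacent edges diverge, except that of $(u,y)$ overtaking $(u,v)$.

For this remaining event, take feasible laws of bounded divergence. Along a subsequence, their $(u,v)$-marginals have a nondegenerate limit, and $y-(v_1,v_2)\to0$ in mean square. The limit satisfies $I(u;v_3|v_1,v_2)=0$. Conditioning on $(v_1,v_2)$ and using (10) with $\zeta=0$ shows that its divergence is at least $\log\cosh\zeta_0$.

On the other hand, changing only the law of $(u,v_3,w_3)$ as in Appendix D makes $(u,w)$ overtake $(u,v)$ at rate at most $2\log\cosh(\zeta_0/2)<\log\cosh\zeta_0$. For large $\tau$, the dominant error therefore joins nodes at distance three. ∎

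## References

[1] V. Y. F. Tan, A. Anandkumar and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," arXiv:0909.5216.

[2] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[3] V. Y. F. Tan, A. Anandkumar, L. Tong and A. S. Willsky, "A large-deviation analysis of the maximum-likelihood learning of Markov tree structures," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] A. Tandon, V. Y. F. Tan and S. Zhu, "Exact asymptotics for learning tree-structured graphical models with side information: Noiseless and noisy samples," arXiv:2005.04354.

[5] B. Li, S. Wei, Y. Wang and J. Yuan, "Chernoff information of bottleneck Gaussian trees," arXiv:1601.06873.

[6] Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya, "Optimal estimation of Gaussian (poly)trees," arXiv:2402.06380.

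[7] F. Zhang and V. Y. F. Tan, "Robustifying algorithms of learning latent trees with vector variables," arXiv:2106.00885.

[8] K. E. Nikolakakis, D. S. Kalogerias and A. D. Sarwate, "Optimal rates for learning hidden tree structures," arXiv:1909.09596.

[9] V. Jog and P.-L. Loh, "On model misspecification and KL separation for Gaussian graphical models," arXiv:1501.02320.

[10] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge, 2011.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[12] E. M. Arkin, Y.-J. Chiang, J. S. B. Mitchell, S. S. Skiena and T.-C. Yang, "On the maximum scatter traveling salesperson problem," *SIAM J. Comput.*, vol. 29, 1999.

[13] J. S. Deogun, D. Kratsch and G. Steiner, "1-tough cocomparability graphs are hamiltonian," *Discrete Math.*, vol. 170, 1997.

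[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] F. Harary, *Graph Theory*. Addison-Wesley, 1969.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[17] D. P. Sumner, "Graphs with 1-factors," *Proc. Amer. Math. Soc.*, vol. 42, 1974.
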